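\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\gam}{\gamma}
\newcommand{\lam}{\lambda}
\newcommand{\xt}{\tilde x}
\newcommand{\drm}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\id}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks

\begin{document}

\title{Mean-Variance Dividend Equilibria for Every Risk Aversion,\\
with One Exceptional Surplus Level or One Bit of Memory}
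\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the singular dividend problem for a Brownian surplus with positive drift under the mean-variance criterion. Cao, Li, Young, and Zou found weak equilibria for large risk aversion and, under a concavity hypothesis, for small risk aversion. They left the intermediate range open. For all parameter values, we construct a stationary Markov strategy that satisfies the equilibrium condition at every surplus level, with at most one exception. It combines a barrier with a surplus-dependent dividend rate and a partial reflection at an interior level. No exception occurs when risk aversion is above an explicit threshold or below an explicit bound. When the partial reflection is present, the condition does fail at its level, and we compute by how much. One binary state variable, never activated along the equilibrium path, removes this failure. Thus, if one bit of memory is allowed, a weak equilibrium exists for all parameter values.

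\medskip
\noindent\textit{MSC2020 codes}: 49L12, 60J55, 91A23, 91G50, 93E20

\medskip
\noindent\textit{Keywords}: Dividend problem, mean-variance criterion, singular control, time inconsistency, skew Brownian motion
\end{abstract}

\section{Introduction}\label{sec:intro}

How a company should release its surplus to shareholders is one of the oldest control problems in risk theory. De Finetti \cite{DF} judged a dividend strategy by the expected present value of what it pays before ruin. Cao, Li, Young, and Zou \cite{CLYZ} subtract $\gam/2$ times the variance of this present value, in which $\gam>0$ measures risk aversion. In their model, the uncontrolled surplus is a Brownian motion with drift $a>0$ and volatility $b>0$, the discount rate is $\rho>0$, and dividends are a singular control.

This mean-variance (MV) problem is time-inconsistent, so one looks for a weak equilibrium in the spirit of Bj\"ork and Murgoci \cite{BM}. Two cases are solved in \cite{CLYZ}. If $\gam\ge 2a/b^2$, immediate liquidation is an equilibrium. If $\gam$ is below an unspecified small constant and a candidate value function is strictly concave, a barrier strategy is an equilibrium. The remaining values of $\gam$ are posed as an open question in Remark 4.1 of that paper. They can form a large set: in the numerical example of \cite{CLYZ}, it is the interval $(0.1397,32)$.

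We treat all $a,b,\rho,\gam>0$. Our strategies pay out any surplus above a level $\xt$. Below $\xt$, they may also pay at a surplus-dependent rate, and in proportion to the local time of the surplus at one level $x_1$. The local-time payments reflect the surplus only partially, so that it can still cross $x_1$. We obtain three results.
\begin{enumerate}
\item There is an explicit threshold $\gam^*\le 2a/b^2$ such that, for $\gam\ge\gam^*$, a stationary Markov strategy is an equilibrium at every surplus level. For $\gam<\gam^*$, a stationary Markov strategy is an equilibrium at every level, except at $x_1$ if it uses partial reflection (Theorem \ref{thm:main}). In the example above, $\gam^*\approx14.42$.
\item The exception disappears if the company remembers whether it has missed a payment due at $x_1$. Hence, for all parameter values, there is a strategy with one bit of memory that is an equilibrium at every state (Theorem \ref{thm:memory}).
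\item A barrier strategy is an equilibrium on an explicit range of small $\gam$, without a concavity hypothesis (Proposition \ref{prop:type}).
\end{enumerate}
These results hold against a larger class of deviations than that of \cite{CLYZ}. They also have limits. A Markov strategy of ours that uses partial reflection is \emph{not} an equilibrium at $x_1$, and the strategy with memory lies outside the Markov class of \cite{CLYZ}. We make no claim of uniqueness.

The proof has two parts. We first establish a verification theorem that allows an unbounded dividend rate and a kink in the expected dividends. We then solve the resulting free-boundary problem by shooting downward from the barrier. The main difficulty is to show that the solution found in this way prescribes non-negative dividends (Lemma \ref{lem:sign}).

Equilibrium notions for time-inconsistent singular control are developed by Liang et al.\ \cite{LLY} and Dai et al.\ \cite{DJJ}. Cao et al.\ \cite{CLYZrate} study the MV dividend problem with a bounded rate and small risk aversion. Liang et al.\ \cite{LLZ} prove a verification theorem for regular-singular MV control over a finite horizon; it assumes a bounded regular control and a smooth mean function, so it does not cover our strategies. Dividend problems with other sources of time inconsistency are treated in \cite{CGLL,JLL}. None of these papers addresses the intermediate range above.

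Each of our three devices has a precedent. Bodnariu et al.\ \cite{BLR} use exploding control rates to obtain equilibria of singular control problems with non-exponential discounting. Bodnariu et al.\ \cite{BCL} use local time at a point to build mixed equilibria of time-inconsistent stopping problems. The use of history dependence to obtain consistent plans is classical in discrete time; see Peleg and Yaari \cite{PY} and Goldman \cite{Go}. Our contribution is the construction for the MV dividend problem and the proof that it succeeds for all parameter values.

Section \ref{sec:model} sets up the model, and Section \ref{sec:ver} contains the verification theorem. The strategies are constructed in Section \ref{sec:eqm} and illustrated in Section \ref{sec:num}. Section \ref{sec:con} concludes.

\section{Model}\label{sec:model}

Let $B$ be a standard Brownian motion with augmented filtration $(\mathcal F_t)_{t\ge0}$, and fix $a,b,\rho,\gam>0$. Given an initial surplus $x\ge0$ and cumulative dividends $D$, the surplus is
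\[
X_t=x+at+bB_t-D_t,
\]
stopped at the ruin time $\tau=\inf\{t\ge0:X_t\le0\}$. The objective is
\[
J(x;D)=\E(Y)-\frac\gam2\,\V(Y),\qquad Y=\int_{[0,\tau]}\e^{-\rho t}\,\drm D_t,
\]
in which $\V$ denotes variance. All our strategies are time-homogeneous, so we take the initial time to be $0$.

\begin{definition}\label{def:adm}
A dividend process $D$ is {\rm admissible} if it is adapted, right-continuous, and non-decreasing, $D_{0^-}=0$, $\Delta D_t\le X_{t^-}$, $D$ is constant after $\tau$, and $\E(Y^2)<\infty$. A {\rm stationary Markov strategy} assigns an admissible process to each $x\ge0$ in such a way that the payments from any time $t$ onward are those assigned to $X_{t^-}$, with $B_{t+\cdot}-B_t$ in place of $B$.
\end{definition}

\begin{definition}\label{def:eq}
Let $D^*$ be a stationary Markov strategy, and let $x>0$. A {\rm perturbation} consists of a number $d\in[0,x]$ and a process $\delta$ such that $d+\delta$ is admissible, $\delta_0=0$, and $\E(\delta_\eps^2)=o(\eps)$ as $\eps\to0^+$. Let $D^\eps$ equal $d+\delta$ on $[0,\eps)$ and follow $D^*$, restarted from $X_{\eps^-}$, from time $\eps$ onward. We call $D^*$ an {\rm equilibrium at $x$} if, for every perturbation,
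\begin{equation}\label{eq:eqm}
\liminf_{\eps\to0^+}\frac{J(x;D^*)-J(x;D^\eps)}{\eps}\ge0 .
\end{equation}
\end{definition}

\begin{remark}
In Definition $2.2$ of {\rm\cite{CLYZ}}, $\delta$ is a deterministic continuous function of order $O(\eps)$, stopped at ruin. Thus, a strategy that is an equilibrium at every $x>0$ satisfies the equilibrium condition of that paper. Feedback strategies are written there as $D_t=\mathcal D(X_{t^-},t)$. Because the cumulative dividends of a barrier strategy depend on the whole path, we read this as a requirement on the increments of $D$, as the verification theorem of {\rm\cite{CLYZ}} does.
\end{remark}

We use strategies of the form
\begin{equation}\label{eq:rule}
D^*_t=(x-\xt)^++\int_0^t\theta(X_s)\,\drm s+\beta L_t+K_t,\qquad X_t\le\xt,\qquad 0\le t\le\tau .
\end{equation}
Here $L$ is the symmetric semimartingale local time of $X$ at $x_1$. The process $K$ is continuous and non-decreasing, starts at $0$, and grows only when $X=\xt$. We call $(\xt,\theta,x_1,\beta)$ a \emph{payout rule} if $\theta\ge0$ is Borel and one of the following holds.
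\begin{itemize}
\item[(R1)] $0\le x_1<\xt$, and $\theta$ is bounded and vanishes on $[x_1,\xt]$. Moreover, $\beta\in(0,1)$ if $x_1>0$, and $\beta=0$ if $x_1=0$.
\item[(R2)] $x_1=\beta=0<\xt$, and $\theta(x)-c/(\xt-x)$ is Lipschitz on $[0,\xt)$ for some $c\ge0$.
\end{itemize}
Rule (R1) with $x_1=0$ is the usual barrier strategy. If $x_1>0$, the surplus behaves near $x_1$ like a skew Brownian motion \cite{HS} whose excursions go upward with probability $(1-\beta)/2$.

\begin{lemma}\label{lem:sde}
For each payout rule and each $x\ge0$, equation \eqref{eq:rule} has a pathwise unique strong solution up to ruin.
\end{lemma}

\begin{proof}
For (R1), we use a theorem of Le Gall \cite{LG}: if $\nu$ is a finite signed measure whose atoms have absolute value less than $1$, then $\drm X=b\,\drm B+\int\nu(\drm y)\,\drm L^y(X)$, with symmetric local times $L^y$, has a pathwise unique strong solution. Take
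\[
\nu(\drm y)=b^{-2}\big(a-\theta(y)\big)\id_{[0,\xt]}(y)\,\drm y-\beta\,\mathrm{Dirac}_{x_1}(\drm y).
\]
By the occupation formula, this solves \eqref{eq:rule} until $X$ reaches $0$ or $\xt$. From $\xt$, use the Skorokhod map until $X$ reaches $(x_1+\xt)/2$, and repeat. The Skorokhod phases have i.i.d.\ positive lengths, so the switching times do not accumulate.

For (R2), $R=\xt-X$ must solve $\drm R=(c/R+\psi(R))\,\drm t-b\,\drm B+\drm K$ with $R\ge0$, in which $\psi$ can be taken bounded and Lipschitz on $\R_+$. When $\psi=0$, a solution is given by $b$ times a Bessel process of dimension $1+2c/b^2$. This is a reflected Brownian motion if $c=0$, and it has $K=0$ if $c>0$; see \cite[Chapter XI]{RY}. Girsanov's theorem gives a weak solution for general $\psi$. Because $c/R$ is non-increasing in $R$, two solutions driven by the same $B$ satisfy $\drm(R-R')^2\le2\,\mathrm{Lip}(\psi)(R-R')^2\,\drm t$. Gronwall's inequality and the Yamada--Watanabe theorem complete the proof.
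\end{proof}

By uniqueness, \eqref{eq:rule} has the Markov property of Definition \ref{def:adm}. By the occupation formula, the surplus spends zero Lebesgue time at any given level before ruin.

\section{Verification theorem}\label{sec:ver}

Write $\mM\phi=a\phi'+\frac12b^2\phi''$. For a pair of functions $(G,V)$, define
\begin{equation}\label{eq:Lambda}
\Lambda=\Lambda[G,V]=\mM V-2\rho V+\rho G-\frac{\gam b^2}{2}(G')^2 .
\end{equation}
This is the first term in the variational inequality of \cite[Theorem 3.1]{CLYZ}, after one eliminates the second moment $H=G^2+\frac2\gam(G-V)$.

\begin{theorem}\label{thm:ver}
Let $D^*$ be generated by a payout rule $(\xt,\theta,x_1,\beta)$. Suppose that $G,V:\R_+\to\R$ satisfy the following conditions.
\begin{itemize}
\item[$1.$] $G(0)=V(0)=0$. Both functions are $\mC^2$ on each of $[0,x_1]$, $[x_1,\xt]$, and $[\xt,\infty)$, with one-sided derivatives at the endpoints. At $\xt$, $G$ is $\mC^1$ and $V$ is $\mC^2$.
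\item[$2.$] $V'\ge1$ everywhere, $G'=V'=1$ on $[\xt,\infty)$, and, on $(0,\xt)\setminus\{x_1\}$,
\begin{equation}\label{eq:HJB}
\Lambda=0,\qquad \mM G-\rho G=\theta\,(G'-1),\qquad\theta\,(V'-1)=0 .
\end{equation}
\item[$3.$] If $x_1>0$, then $V'(x_1^\pm)=1$, $V'>1$ on $(x_1,\xt)$, and $p_\pm:=G'(x_1^\pm)$ satisfy
\begin{equation}\label{eq:skew}
p_+-p_-=\beta\,(p_++p_--2).
\end{equation}
\end{itemize}
Then $D^*$ is admissible, $G(x)=\E(Y)$, and $V(x)=J(x;D^*)$. Moreover, $D^*$ is an equilibrium at every $x>0$ with $x\ne x_1$. If $x_1>0$, every perturbation at $x_1$ satisfies
\begin{equation}\label{eq:defect}
\limsup_{\eps\to0^+}\frac{J(x_1;D^\eps)-J(x_1;D^*)}{\eps}\le\frac{\gam b^2}{4\pi}(p_+-p_-)^2,
\end{equation}
with equality when $d=0$ and $\delta\equiv0$.
\end{theorem}

Under these conditions, dividends are paid only where $V'=1$, that is, where the manager is indifferent between paying and retaining. Unlike in \cite{CLYZ}, we do not require $G'=1$ there. A retained unit of surplus may add more than one unit to the mean, provided that the added variance offsets the excess.

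We first expand $J(x;D^\eps)$, in a form that also applies to strategies with memory. Fix a perturbation with $y:=x-d>0$. Let $\hat X=X_{\eps^-}$, which equals $0$ if $\tau<\eps$. Let $\hat G$ and $\hat V$ be the $\mathcal F_\eps$-conditional mean and conditional MV value of the dividends paid from time $\eps$ onward, discounted to time $\eps$.

\begin{lemma}\label{lem:exp}
Let $G$ and $V$ be Lipschitz on $\R_+$, with $V'\ge1$. Suppose that both are $\mC^2$ on a closed interval on each side of $y$ and that $V$ is $\mC^1$ at $y$. Suppose also that $|\hat G-G(\hat X)|$ is bounded by a constant, $\P(\hat G\ne G(\hat X))\to0$, and $\E(\hat V)\le\E(V(\hat X))+o(\eps)$. Then
\begin{equation}\label{eq:exp}
J(x;D^\eps)\le d+V(y)+\eps\left[\frac{\Lambda(y^-)+\Lambda(y^+)}2+\frac{\gam b^2}{4\pi}\big(G'(y^+)-G'(y^-)\big)^2\right]+o(\eps).
\end{equation}
Equality holds if $\delta\equiv0$, $\hat G=G(\hat X)$, and $\hat V=V(\hat X)$.
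\end{lemma}

\begin{proof}
Extend $G$ and $V$ to Lipschitz functions on $\R$. Put
\[
\xi_s=y+as+bB_s,\qquad\Delta=\delta_{\eps^-},\qquad I=\int_{(0,\eps)}\e^{-\rho s}\,\drm\delta_s,\qquad Z=I+\e^{-\rho\eps}\hat G,
\]
so that $\hat X=\xi_{\eps\wedge\tau}-\Delta$. The dividends from time $\eps$ onward have conditional variance $\frac2\gam(\hat G-\hat V)$. Hence, by the law of total variance,
\begin{equation}\label{eq:total}
J(x;D^\eps)=d+\E(I)+\e^{-2\rho\eps}\E(\hat V)+\big(\e^{-\rho\eps}-\e^{-2\rho\eps}\big)\E(\hat G)-\frac\gam2\,\V(Z).
\end{equation}
For each $\eta>0$,
\begin{equation}\label{eq:stay}
\P\Big(\sup_{0\le s<\eps}|X_s-y|\ge\eta\Big)\le\P\Big(\sup_{s\le\eps}|\xi_s-y|\ge\frac\eta2\Big)+\frac{4\,\E(\Delta^2)}{\eta^2}=o(\eps).
\end{equation}
In particular, $\P(\tau<\eps)=o(\eps)$. The strong Markov property of $B$ then gives $\E((\xi_\eps-\xi_{\eps\wedge\tau})^2)=o(\eps^2)$.

We have $I\le\Delta$, and $V'\ge1$ implies $V(\hat X)+\Delta\le V(\xi_{\eps\wedge\tau})$. Because $(1-\e^{-2\rho\eps})\E(\Delta)=o(\eps)$, it follows that
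\begin{align*}
\E(I)+\e^{-2\rho\eps}\E(\hat V)&\le\e^{-2\rho\eps}\E(V(\xi_\eps))+o(\eps)\\
&=V(y)+\eps\Big[aV'(y)+\frac{b^2}4\big(V''(y^-)+V''(y^+)\big)-2\rho V(y)\Big]+o(\eps).
\end{align*}
The last line uses Taylor's formula on each side of $y$ and dominated convergence. Also, $\E(\hat G)\to G(y)$, so the fourth term on the right of \eqref{eq:total} equals $\eps\rho G(y)+o(\eps)$.

Finally, $I/\sqrt\eps$ and $(\hat X-y-bB_\eps)/\sqrt\eps$ tend to $0$ in probability. Therefore, $(Z-G(y))/\sqrt\eps$ converges in law to $b\,(G'(y^+)\zeta^+-G'(y^-)\zeta^-)$, in which $\zeta$ is standard normal. Variance is lower semicontinuous under convergence in law, by Fatou's lemma applied to the squared difference of two independent copies. Thus,
\[
\liminf_{\eps\to0^+}\frac{\V(Z)}\eps\ge b^2\left[\frac{G'(y^+)^2+G'(y^-)^2}2-\frac{(G'(y^+)-G'(y^-))^2}{2\pi}\right].
\]
Substituting these estimates into \eqref{eq:total} gives \eqref{eq:exp}. Under the conditions for equality, $I=\Delta=0$ and $(Z-G(y))/\sqrt\eps$ is bounded in $L^4$, so every estimate above holds with equality.
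\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ver}]
An initial lump sum changes the mean by its amount and leaves the variance unchanged. Thus, we may assume $x\le\xt$ in the first two steps.

\medskip\noindent\textbf{Step 1.} We identify $G$. By the It\^o--Tanaka formula, before ruin,
\begin{align*}
\drm G(X)+\drm D^*={}&\big(\mM G-\theta(G'-1)\big)(X)\,\drm t+bG'(X)\,\drm B+\big(1-G'(\xt)\big)\drm K\\
&+\tfrac12\big(p_+-p_--\beta(p_++p_--2)\big)\drm L,
\end{align*}
in which the last term is absent if $x_1=0$. By Conditions 2 and 3, the right side equals $\rho G(X)\,\drm t+bG'(X)\,\drm B$. We discount, integrate up to $t\wedge\tau$, and let $t\to\infty$. Because $G(0)=0$ and $G$ and $G'$ are bounded on $[0,\xt]$, we obtain
\[
Y=G(x)+b\int_0^\tau\e^{-\rho s}G'(X_s)\,\drm B_s .
\]
Hence, $\E(Y^2)<\infty$, $\E(Y)=G(x)$, and $\V(Y)=b^2\,\E\int_0^\tau\e^{-2\rho s}G'(X_s)^2\,\drm s$.

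\medskip\noindent\textbf{Step 2.} We identify $V$. This function is $\mC^1$, and $V'(X)=1$ whenever dividends are paid. Therefore, $\drm V(X)+\drm D^*=\mM V(X)\,\drm t+bV'(X)\,\drm B$. Subtracting this from the identity in Step 1 and using $\Lambda=0$ gives
\[
\drm(G-V)(X)=\Big(2\rho(G-V)-\frac{\gam b^2}2(G')^2\Big)(X)\,\drm t+b\,(G'-V')(X)\,\drm B .
\]
Discounting at rate $2\rho$ and taking expectations yields $G(x)-V(x)=\frac\gam2\V(Y)$, that is, $V(x)=J(x;D^*)$.

\medskip\noindent\textbf{Step 3.} We check \eqref{eq:eqm}. The function $\Lambda$ is continuous at $\xt$ and has slope $-\rho$ above $\xt$, so $\Lambda(y^\pm)=-\rho(y-\xt)^+\le0$ for all $y>0$. Fix $x>0$ and a perturbation, and put $y=x-d$. If $y=0$, then $J(x;D^\eps)=x\le V(x)$. Otherwise, Lemma \ref{lem:exp} applies with $\hat G=G(\hat X)$ and $\hat V=V(\hat X)$, and $d+V(y)\le V(x)$.

If $y\ne x_1$, the bracket in \eqref{eq:exp} equals $\Lambda(y)\le0$, so \eqref{eq:eqm} holds. If $y=x_1<x$, then $d+V(y)<V(x)$ by Condition 3, and \eqref{eq:eqm} holds again. If $y=x=x_1$, the bracket equals the right side of \eqref{eq:defect}. Together with the case of equality in Lemma \ref{lem:exp}, this proves the last assertion.
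\end{proof}

\section{Equilibrium dividend strategies}\label{sec:eqm}

Put $\alpha=2a/b^2$ and $\lam=2\rho/b^2$. Let $r_1>0>r_2$ be the roots of $r^2+\alpha r=\lam$, and let $r_3>0>r_4$ be the roots of $r^2+\alpha r=2\lam$. Then $\alpha/\lam<1/r_1$ and $r_3<2r_1$. Define
\[
N(p,g)=\alpha p-\lam g+\frac\lam{2\gam}\Big(1-\frac2p\Big)\quad(p>0),\qquad\qquad g_0=\frac\alpha\lam-\frac1{2\gam}.
\]
The function $N$ is strictly increasing in $p$ and strictly decreasing in $g$, and $N(1,g)=\lam(g_0-g)$.

We begin with the solution of \eqref{eq:HJB} for which $V(x)=x$. Suppose $\gam<\alpha$, and let $q$ and $F$ solve
\begin{equation}\label{eq:q}
q'=\frac\lam{2\gam}\Big(1-\frac2q\Big),\qquad q(0)=q_0:=\sqrt{\alpha/\gam}>1,\qquad F(x)=\int_0^xq(y)\,\drm y .
\end{equation}
Integrating $(\gam q^2)'=\lam(q-2)$ gives
\begin{equation}\label{eq:first}
\gam q^2(x)=\alpha-2\lam x+\lam F(x).
\end{equation}
Also, $\mM F-\rho F=\frac12b^2N(q,F)$. Hence, as long as $q>1$, the pair $G=F$, $V(x)=x$ solves \eqref{eq:HJB} with the rate
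\begin{equation}\label{eq:theta}
\theta_0(x)=\frac{b^2}2\cdot\frac{N(q(x),F(x))}{q(x)-1}.
\end{equation}
If $q_0\ge2$, then $q\ge2$ on $\R_+$, and we set $x^*=F^*=\infty$. If $q_0<2$, then $q$ decreases and reaches $1$ at a point $x^*$. Separating variables in \eqref{eq:q} and using \eqref{eq:first}, we find
\begin{equation}\label{eq:xstar}
x^*=\frac{2\gam}\lam\big(1-q_0-2\ln(2-q_0)\big),\qquad F^*:=F(x^*)=2x^*-\frac{\alpha-\gam}\lam .
\end{equation}
In this case,
\begin{equation}\label{eq:Nstar}
N(1,F^*)=\frac{\alpha^2}\gam\Big(\chi(q_0)-\frac{\rho b^2}{4a^2}\Big),\qquad\chi(u):=\frac{2u^2+4u-5+8\ln(2-u)}{u^4}.
\end{equation}
The numerator of $\chi$ has derivative $-4u(u-1)/(2-u)$, so it decreases from $1$ to $-\infty$ on $[1,2)$. Thus, $\chi(1)=1$, and $\chi$ is strictly decreasing while it is positive. If $\rho b^2<4a^2$, let $u^*\in(1,2)$ be the unique root of $\chi(u)=\rho b^2/(4a^2)$; otherwise, let $u^*=1$. Define
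\[
\gam^*=\frac{2a}{b^2(u^*)^2}.
\]
By \eqref{eq:Nstar}, for $\gam<\alpha$,
\begin{equation}\label{eq:dich}
\gam\ge\gam^*\quad\Longleftrightarrow\quad F^*\le g_0 .
\end{equation}

We now state the main result. Part (i) is Theorem 4.1 of \cite{CLYZ}, restated for our class of perturbations.

\begin{theorem}\label{thm:main}
Let $a,b,\rho,\gam>0$.
\begin{itemize}
\item[\rm(i)] If $\gam\ge2a/b^2$, immediate liquidation is an equilibrium at every $x>0$.
\item[\rm(ii)] If $\gam^*\le\gam<2a/b^2$, the payout rule $(x^*,\theta_0,0,0)$ is an equilibrium at every $x>0$. Its value is $V(x)=x$, and its expected discounted dividends equal $F(x)$ for $x\le x^*$.
\item[\rm(iii)] If $\gam<\gam^*$, there is a payout rule $(\xt,\theta_0\id_{[0,x_1)},x_1,\beta)$ of type {\rm(R1)} that is an equilibrium at every $x>0$ with $x\ne x_1$. If $x_1=0$, it is a barrier strategy, and there is no exception. If $x_1>0$, then $V(x)=x$ on $[0,x_1]$, and the strategy is not an equilibrium at $x_1$.
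\end{itemize}
In {\rm(ii)} and {\rm(iii)}, the hypotheses of Theorem {\rm\ref{thm:ver}} hold.
\end{theorem}

To prove (iii), we shoot downward from the unknown barrier. Let $z=\xt-x$, and let a dot denote differentiation with respect to $z$. For a trial value $g$ of $G(\xt)$, consider
\begin{equation}\label{eq:sys}
\begin{aligned}
\dot\Gamma&=-p,&\qquad\dot p&=\alpha p-\lam\Gamma,\\
\dot w&=\lam(2+2v-p),&\qquad\dot v&=\alpha v+w-\gam(p^2-1),
\end{aligned}
\end{equation}
with $(\Gamma,p,w,v)(0)=(g,1,0,0)$. The first line is linear, and the second is linear given the first. Hence, the solution exists on $\R_+$ and depends continuously on $g$. If we set
\begin{equation}\label{eq:GV}
G(\xt-z)=\Gamma(z),\qquad V(\xt-z)=\frac{\alpha-\gam+\lam\Gamma(z)-w(z)}{2\lam},
\end{equation}
then $G'=p$, $V'=1+v$, and $V''=-\dot v$. It follows that \eqref{eq:HJB} holds with $\theta=0$, and that $G'(\xt)=V'(\xt)=1$ and $V''(\xt)=0$.

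\begin{lemma}\label{lem:arc}
Let $g_0^+<g<1/r_1$, in which $g_0^+=\max\{g_0,0\}$.
\begin{itemize}
\item[\rm(a)] The function $p$ is positive and strictly convex, and $\Gamma$ has a unique zero $z_\Gamma>0$.
\item[\rm(b)] There is $z_0>0$ such that $f:=2\gam pN(p,\Gamma)$ is negative on $[0,z_0)$ and positive on $(z_0,\infty)$. Moreover, $\lam\Gamma<\alpha$ on $[z_0,\infty)$.
\item[\rm(c)] There is $z_v\in(z_0,\infty]$ such that $v>0$ on $(0,z_v)$ and $v<0$ on $(z_v,\infty)$. If $z_v<\infty$, then $\dot v(z_v)<0$.
\item[\rm(d)] $T:=\min\{z_\Gamma,z_v\}$ is continuous in $g$, and $T\to0$ as $g\downarrow g_0^+$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The constants $c_1=(1-r_2g)/(r_1-r_2)$ and $c_2=(1-r_1g)/(r_1-r_2)$ are positive, and
\begin{equation}\label{eq:expl}
\Gamma=c_1\e^{-r_1z}-c_2\e^{-r_2z},\qquad p=r_1c_1\e^{-r_1z}+|r_2|c_2\e^{-r_2z},\qquad z_\Gamma=\frac{\ln(c_1/c_2)}{r_1-r_2}.
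\end{equation}

(b) We have $f=\lam(p-2)+2\gam p\dot p$ and $f(0)=2\gam\lam(g_0-g)<0$. Let $z_*$ minimize $p$ on $\R_+$. On $(0,z_*]$, we have $p\le1$ and $\dot p\le0$, so $f<0$. On $[z_*,\infty)$, both $p$ and $\dot p\ge0$ increase strictly to infinity, and so does $f$. This gives $z_0>z_*$. Finally, $\dot p(z_*)\ge0$ implies $\lam\Gamma(z_*)\le\alpha p(z_*)\le\alpha$, and $\Gamma$ is strictly decreasing.

(c) By \eqref{eq:sys},
\begin{equation}\label{eq:v}
\ddot v-\alpha\dot v-2\lam v=-f,\qquad v(0)=\dot v(0)=0 .
\end{equation}
Hence,
\begin{equation}\label{eq:conv}
v(z)=-\int_0^z\kappa(z-s)f(s)\,\drm s,\qquad\kappa(z)=\frac{\e^{-r_4z}-\e^{-r_3z}}{r_3-r_4}.
\end{equation}
On $(0,\infty)$, $\kappa$ is positive, and $m:=\dot\kappa/\kappa$ is strictly decreasing. In particular, $v>0$ on $(0,z_0]$. If $v(z)=0$ for some $z>z_0$, then
\[
\dot v(z)=-\int_0^z\big(m(z-s)-m(z-z_0)\big)\,\kappa(z-s)f(s)\,\drm s<0,
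\]
because the first factor and $f(s)$ both have the sign of $s-z_0$. Thus, $v$ crosses strictly downward at every positive zero, so it has at most one.

(d) If $0<z<T$, then $\Gamma(z)>0$ and $v(z)>0$. If $z>T$, then $\Gamma(z)<0$ or $v(z)<0$. These strict inequalities persist under small changes of $g$, which proves continuity. If $g_0\le0$, then $z_\Gamma\to0$ as $g\downarrow0$ by \eqref{eq:expl}. If $g_0>0$, consider $g=g_0$. Then $f(0)=0$ and $\dot p(0)=\lam/(2\gam)>0$, so $f>0$ on $(0,\infty)$. By \eqref{eq:conv}, $v(z)<0$ for every $z>0$. For fixed $z$, this remains true for $g$ near $g_0$, so $z_v\to0$.
\end{proof}

If $v$ vanishes before $\Gamma$ does, we will attach the solution \eqref{eq:q} at that point. The next lemma ensures that the resulting rate $\theta_0$ is positive and that $\beta$ lies in $(0,1)$.

\begin{lemma}\label{lem:sign}
Suppose $\alpha/4<\gam<\alpha$, $g_0^+<g<1/r_1$, and $T=z_v<z_\Gamma$. Then $w(T)>0$, and $p_-:=\sqrt{1+w(T)/\gam}$ satisfies $N(p_-,\Gamma(T))>0$.
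\end{lemma}

\begin{proof}
\textbf{Case 1:} $p(T)\le2$. By convexity, $p\le2$ on $[0,T]$. Thus, $\dot w>0$ on $(0,T)$, and $w(T)>w(z_0)>0$. By \eqref{eq:v}, the function $\dot v-\alpha v=w-\gam(p^2-1)$ starts at $0$ and has derivative $2\lam v-f>0$ on $(0,z_0)$. Hence, $w(z_0)>\gam(p(z_0)^2-1)$, which gives $p_->p(z_0)$. By the monotonicity of $N$,
\[
N(p_-,\Gamma(T))>N(p(z_0),\Gamma(z_0))=0 .
\]

\noindent\textbf{Case 2:} $p(T)>2$. Put $\sigma=\alpha-\lam\Gamma$, so that $\dot\sigma=\lam p$, and $\sigma\le\alpha$ on $[0,T]$. Let $[z_1,z_2]\subset[0,T]$ be the interval on which $p$ increases from $1$ to $2$. Then $\sigma(z_1)=\dot p(z_1)\ge0$, and on this interval
\[
\lam\dot p=\lam\big(\alpha p-(\alpha-\sigma)\big)\le\lam\Big(\alpha p-\frac p2(\alpha-\sigma)\Big)=\frac{\alpha+\sigma}2\,\dot\sigma .
\]
Integration gives $\lam\le\frac12\alpha\sigma(z_2)+\frac14\sigma(z_2)^2\le\frac34\alpha\sigma(z_2)$. Consequently,
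\begin{equation}\label{eq:sigma}
\sigma(T)\ge\frac{4\lam}{3\alpha}\qquad\text{and}\qquad\lam<\alpha^2 .
\end{equation}

Next, put $k=\lam/\alpha$, so that $k<\alpha$ and $k^2<\lam$. By \eqref{eq:sys}, $S:=w-kv$ satisfies
\[
\dot S+kS=\lam\Big[2-p+\frac\gam\alpha(p^2-1)\Big]+(\lam-k^2)v .
\]
If $p\le1$, the bracket is at least $p^2-p+1\ge\frac34$, because $\gam<\alpha$. If $p\ge1$, it is at least $\frac14(p-2)^2+\frac34$, because $\gam>\alpha/4$. Hence, $\dot S+kS\ge\frac34\lam$ on $[0,T]$. Moreover, $\dot p\le\alpha p$ on $[0,T]$, so $T\ge(\ln2)/\alpha$. Since $S(0)=0$ and $v(T)=0$,
\begin{equation}\label{eq:w}
w(T)\ge\frac{3\lam}4\int_0^T\e^{-ks}\,\drm s\ge\frac{3\lam}4\int_0^{(\ln2)/\alpha}\e^{-\alpha s}\,\drm s=\frac{3\lam}{8\alpha}.
\end{equation}
In particular, $p_->1$, and so $2\gam p_-(p_--1)\ge\gam(p_-^2-1)=w(T)$. Using \eqref{eq:sigma}, \eqref{eq:w}, and $\gam>\alpha/4$, we conclude that
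\begin{align*}
2\gam p_-N(p_-,\Gamma(T))&=2\gam\alpha p_-(p_--1)+2\gam p_-\sigma(T)-\lam(2-p_-)\\
&\ge\alpha w(T)+2\gam\sigma(T)-\lam\ge\lam\Big(\frac38+\frac23-1\Big)>0 .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For (i), liquidation has $G(x)=V(x)=x$, and $\Lambda(y)=a-\frac12\gam b^2-\rho y\le0$. The claim follows from Lemma \ref{lem:exp}.

For (ii), \eqref{eq:dich} gives $x^*<\infty$ and $N(1,F^*)\ge0$. On $[0,x^*)$, we have $q>1$ and $F<F^*$, so $\theta_0>0$. The function $q$ is smooth near $x^*$, and $q'(x^*)=-\lam/(2\gam)$. Hence, (R2) holds with $c=\gam b^2N(1,F^*)/\lam$. Let $V(x)=x$, and let $G$ equal $F$ on $[0,x^*]$ and have slope $1$ thereafter. Theorem \ref{thm:ver} applies, with $x_1=0$.

We prove (iii) in three steps.

\medskip\noindent\textbf{Step 1.} We solve a matching equation. Define a continuous function $\omega:\R_+\to\R_+$ by
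\[
\omega(F(x))=\gam\big(q(x)^2-1\big)\quad\text{for }0\le x<x^*,\qquad\omega=0\quad\text{on }[F^*,\infty).
\]
Then $\omega(0)=\alpha-\gam$, and $\omega>0$ on $[0,F^*)$. By Lemma \ref{lem:arc}, the function
\begin{equation}\label{eq:Phi}
\Phi(g)=w(T)-\omega(\Gamma(T)),\qquad g_0^+<g<1/r_1,
\end{equation}
is continuous, and $\Phi(g)\to-\omega(g_0^+)$ as $g\downarrow g_0^+$. This limit is negative, because $g_0^+<F^*$ by \eqref{eq:dich}.

As $g\uparrow1/r_1$, \eqref{eq:expl} gives $z_\Gamma\to\infty$ and $p(z_\Gamma)=(r_1-r_2)c_1\e^{-r_1z_\Gamma}\to0$. Thus, for $g$ near $1/r_1$, convexity gives $p\le1$ on $[0,z_\Gamma]$. On $[0,T]$, we then have $\dot w\ge\lam$ and $\dot v\ge w\ge\lam z$. Hence, $v(T)>0$, so $T=z_\Gamma$ and
\[
\Phi(g)\ge\lam z_\Gamma-(\alpha-\gam)\to\infty .
\]
Therefore, $\Phi$ has a root $g$, which we now fix.

\medskip\noindent\textbf{Step 2.} Suppose $T=z_\Gamma$. Put $\xt=T$ and $x_1=\beta=0$. Define $G$ and $V$ by \eqref{eq:GV} on $[0,\xt]$, and extend them with slope $1$. Because $\Gamma(T)=0$ and $w(T)=\omega(0)=\alpha-\gam$, we have $G(0)=V(0)=0$. Also, $V'=1+v\ge1$. Theorem \ref{thm:ver} shows that the barrier strategy is an equilibrium at every $x>0$.

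\medskip\noindent\textbf{Step 3.} Suppose $T=z_v<z_\Gamma$. We claim that $\Gamma(T)<F^*$. If $\gam\le\alpha/4$, then $F^*=\infty$. If $\gam>\alpha/4$, then $\omega(\Gamma(T))=w(T)>0$ by Lemma \ref{lem:sign}, and the claim follows. Hence, $\Gamma(T)=F(x_1)$ for a unique $x_1\in(0,x^*)$, and $\Phi(g)=0$ reads
\begin{equation}\label{eq:match}
w(T)=\gam\big(q(x_1)^2-1\big).
\end{equation}

Put $\xt=x_1+T$. Let $G=F$ and $V(x)=x$ on $[0,x_1]$, define $G$ and $V$ by \eqref{eq:GV} on $(x_1,\xt]$, and extend them with slope $1$. The function $G$ is continuous at $x_1$ by the choice of $x_1$, and $V$ is continuous there by \eqref{eq:first} and \eqref{eq:match}. Moreover, $V'(x_1^+)=1+v(T)=1$, and $V'>1$ on $(x_1,\xt)$.

The one-sided slopes of $G$ at $x_1$ are $p_-=q(x_1)>1$ and $p_+=p(T)$. By \eqref{eq:sys}, \eqref{eq:match}, and Lemma \ref{lem:arc}(c), $\gam(p_-^2-p_+^2)=\dot v(T)<0$. Thus, $1<p_-<p_+$, and \eqref{eq:skew} holds with
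\[
\beta=\frac{p_+-p_-}{p_++p_--2}\in(0,1).
\]

The rate $\theta_0$ is continuous on $[0,x_1]$, and it remains to check that it is positive there. If $\gam\le\alpha/4$, then $q\ge2$, and Lemma \ref{lem:arc}(b) gives $N(q,F)\ge2\alpha-\lam\Gamma(T)>0$. If $\gam>\alpha/4$, then $q$ decreases and $F$ increases, so $N(q,F)\ge N(p_-,\Gamma(T))>0$ by Lemma \ref{lem:sign}.

All the hypotheses of Theorem \ref{thm:ver} hold, so the strategy is an equilibrium at every $x\ne x_1$. Because $p_+>p_-$, the case of equality in \eqref{eq:defect} shows that it is not an equilibrium at $x_1$.
\end{proof}

The next result gives explicit conditions under which each alternative in (iii) occurs.

\begin{proposition}\label{prop:type}
{\rm(a)} If $\gam/r_1+\sqrt{\gam b^2/(2a)}\le1$, a barrier strategy is an equilibrium at every $x>0$.

{\rm(b)} If $6\rho/a\le\gam<\gam^*$, every root of $\Phi$ yields a strategy with $x_1>0$.
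\end{proposition}

\begin{proof}
Consider any strategy constructed in (ii) or (iii). Write $g=G(\xt)$ and $H(x)=\E(Y^2)$. In both cases $G$ is increasing and $g<1/r_1$; in (ii), the latter follows from $F^*\le g_0$.

(a) The hypothesis implies $\gam<\alpha$, so (ii) or (iii) applies. For $x\le\xt$, the process $D^*$ is continuous, and hence $Y^2=2\int_0^\tau\e^{-\rho s}\int_s^\tau\e^{-\rho u}\,\drm D^*_u\,\drm D^*_s$. By the strong Markov property,
\[
H(x)=2\,\E\int_0^\tau\e^{-2\rho s}G(X_s)\,\drm D^*_s\le2g\,G(x).
\]
If the strategy is not a barrier strategy, then $G=F$ and $V(x)=x$ near $0$. There, $F(x)-x\le\frac\gam2H(x)\le\gam gF(x)$. Dividing by $F(x)$ and letting $x\downarrow0$ gives $1-1/q_0\le\gam g<\gam/r_1$, contrary to the hypothesis.

(b) Suppose that a root $g$ yields a barrier strategy. No dividends are paid before $X$ reaches $\xt$. Thus, on $[0,\xt]$, we have $G=g\,\phi_1/\phi_1(\xt)$ and $H=H(\xt)\,\phi_2/\phi_2(\xt)$, in which
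\[
\phi_1(x)=\frac{\e^{r_1x}-\e^{r_2x}}{r_1-r_2},\qquad\phi_2(x)=\frac{\e^{r_3x}-\e^{r_4x}}{r_3-r_4}.
\]
The function $s\mapsto(1-\e^{-s\xt})/s$ is decreasing, and $r_1-r_2<r_3-r_4$. Also, $r_3-r_1<r_1$ and $\xt\le V(\xt)\le g<1/r_1$. Therefore,
\[
\phi_1(\xt)/\phi_2(\xt)\ge\e^{-(r_3-r_1)\xt}>\e^{-1}.
\]
Since $H(\xt)\ge g^2$, we obtain $H'(0)\ge gG'(0)/\e$. Now $1\le V'(0)=G'(0)-\frac\gam2H'(0)$ forces $\gam g<2\e$. Together with $g>g_0$, this gives $\gam a/\rho<2\e+\frac12<6$, a contradiction.
\end{proof}

\begin{remark}
The failure at $x_1$ comes from the convex kink of $G$. A manager at $x_1$ who withholds the local-time payments for a time $\eps$ lowers the variance by an amount of order $\eps$. The surplus spends zero Lebesgue time at $x_1$. Hence, almost surely, the equilibrium condition holds at the current surplus for almost every time before ruin.
\end{remark}

We now remove the exception. Let $D^*$ be a strategy from Theorem \ref{thm:main}(iii) with $x_1>0$, and put
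\[
\ell=x_1/2,\qquad U=(3x_1/4,\,5x_1/4).
\]
To an arbitrary dividend process $D$, whose surplus has local time $L$ at $x_1$, we attach a flag $i_t\in\{0,1\}$.
\begin{itemize}
\item From $i=0$, the flag is raised at the first time at which $D-\beta L$ ceases to be non-decreasing, that is, when a payment due at $x_1$ is missed.
\item From $i=1$, the flag is lowered at the first time at which the surplus is outside $U$.
\end{itemize}
Between a lowering and the next raising, the surplus moves by at least $x_1/4$. Thus, the switches do not accumulate.

Define $D^\circ$ on the state space $\big((0,\infty)\times\{0\}\big)\cup\big(U\times\{1\}\big)$ as follows. From $(x,0)$, it follows $D^*$. From $(x,1)$, it pays a make-up dividend $\ell$, which lowers the flag, and then follows $D^*$. Under $D^*$, the flag is never raised. Definition \ref{def:eq} applies to $D^\circ$, with $D^\eps$ restarted from $(X_{\eps^-},i_{\eps^-})$.

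\begin{theorem}\label{thm:memory}
The strategy $D^\circ$ satisfies \eqref{eq:eqm} for every perturbation at every state $(x,i)$. Consequently, for all $a,b,\rho,\gam>0$, there is a time-homogeneous strategy with at most one bit of memory that is an equilibrium at every state. When started with the flag down, it pays the same dividends as the Markov strategy of Theorem {\rm\ref{thm:main}}.
\end{theorem}

\begin{proof}
At $(x,0)$, the mean and value of $D^\circ$ are $G(x)$ and $V(x)$. For $x\in U$, we have $x-\ell\in(x_1/4,3x_1/4)$. Thus, at $(x,1)$, the mean and value are
\[
G_1(x)=G\big((x-\ell)^+\big)+\min\{x,\ell\},\qquad V_1(x)=x .
\]
These formulas define Lipschitz functions on $\R_+$ that vanish at $0$, and $G-G_1$ and $V-V_1$ are bounded. On $U$, they are smooth, and \eqref{eq:Lambda} gives
\begin{equation}\label{eq:L1}
\Lambda[G_1,V_1](y)=\Lambda[G,V](y-\ell)-\rho\ell=-\rho\ell .
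\end{equation}
Fix a state $(x,i)$ and a perturbation, and put $y=x-d$. If $y=0$, the perturbation has value $x$, which is at most the value of $D^\circ$. For $y>0$, there are three cases.

\medskip\noindent\textbf{Case 1:} $i=0$ and $y\ne x_1$, or $i=1$ and $y\notin U$. By \eqref{eq:stay}, $\P(i_{\eps^-}=1)=o(\eps)$. Lemma \ref{lem:exp}, applied to $(G,V)$, bounds the value of $D^\eps$ by $d+V(y)+o(\eps)$. If $i=0$, then $d+V(y)\le V(x)$. If $i=1$, then $y\le3x_1/4$, and so $d+V(y)=x=V_1(x)$.

\medskip\noindent\textbf{Case 2:} $i=1$ and $y\in U$. By \eqref{eq:stay}, $\P(i_{\eps^-}=0)=o(\eps)$. Lemma \ref{lem:exp}, applied to $(G_1,V_1)$, and \eqref{eq:L1} bound the value of $D^\eps$ by $V_1(x)-\rho\ell\eps+o(\eps)$.

\medskip\noindent\textbf{Case 3:} $i=0$ and $y=x_1$. We first show that $\P(i_{\eps^-}=1)\to1$, using the notation of the proof of Lemma \ref{lem:exp}. Apply the Meyer--Tanaka formula \cite[Chapter IV]{Pr} to $|X-x_1|$. Its jump terms add up to at most $2\Delta$. Hence, on $\{\tau\ge\eps\}$,
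\[
\left|L_\eps-b\Big(|B_\eps|-\int_0^\eps\sgn(X_{s^-}-x_1)\,\drm B_s\Big)\right|\le2a\eps+4\Delta .
\]
As $s\to0^+$, $(X_{s^-}-x_1-bB_s)/\sqrt s\to0$ in probability, so $\P(\sgn(X_{s^-}-x_1)\ne\sgn B_s)\to0$. By It\^o's isometry, replacing the integrand by $\sgn B_s$ causes an error of order $o(\sqrt\eps)$ in $L^2$. Therefore, $L_\eps/\sqrt\eps$ converges in law to $b$ times the local time of $B$ at level $0$ and time $1$, which is almost surely positive.

Because $\Delta/\sqrt\eps\to0$ in probability, it follows that $\P(\beta L_\eps>\Delta)\to1$. On this event, the flag is raised before time $\eps$. By \eqref{eq:stay}, the surplus stays in $U$ on $[0,\eps)$ with probability tending to $1$. Thus, $\P(i_{\eps^-}=1)\to1$.

Next, $V(u)-u$ is $\mC^1$, vanishes on $[0,x_1]$, and has a bounded second derivative away from $x_1$. Hence, $V(u)-u\le C((u-x_1)^+)^2$ for some constant $C$. By the Cauchy--Schwarz inequality,
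\[
\E\big(\hat V-V_1(\hat X)\big)\le C\,\E\big((\xi_\eps-x_1)^2\,\id_{\{i_{\eps^-}=0\}}\big)=o(\eps).
\]
Therefore, Lemma \ref{lem:exp} applies to $(G_1,V_1)$. It bounds the value of $D^\eps$ by $x-\rho\ell\eps+o(\eps)$, and $x\le V(x)$.

\medskip
This proves \eqref{eq:eqm} at every state. In all other cases of Theorem \ref{thm:main}, the Markov strategy is already an equilibrium at every $x>0$.
\end{proof}

\section{Numerical examples}\label{sec:num}

We use the parameters of \cite{CLYZ}: $a=1$, $b=0.25$, and $\rho=0.2$. Then $\alpha=32$, $\lam=6.4$, and $r_1\approx0.1988$. The equation $\chi(u)=0.003125$ gives $u^*\approx1.4897$, so $\gam^*\approx14.42$. The condition of Proposition \ref{prop:type}(a) holds for $\gam\le0.18$, and $6\rho/a=1.2$. Table \ref{tab} shows what our results give for these parameters.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\hline
Risk aversion & Markov strategy & Exceptional level\\
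\hline
$0<\gam\le0.18$ & barrier & none\\
$0.18<\gam<1.2$ & determined by a root of $\Phi$ & at most one\\
$1.2\le\gam<\gam^*$ & rate, partial reflection, and barrier & $x_1$\\
$\gam^*\le\gam<32$ & rate $\theta_0$ below $x^*$ & none\\
$\gam\ge32$ & liquidation & none\\
\hline
\end{tabular}
\caption{The strategies of Theorem \ref{thm:main}. One bit of memory removes any exceptional level.}
\label{tab}
\end{table}

The first row goes beyond $0.1397$, the value above which the concavity hypothesis is reported to fail in \cite{CLYZ}.

For $\gam=18$, we have $q_0=4/3$, and \eqref{eq:xstar} gives $x^*\approx2.686$ and $F^*\approx3.185$. The dividend rate is about $3.99$ near zero surplus and tends to infinity at $x^*$. Starting from $x^*$, shareholders expect about $0.499$ more than they would receive from liquidation, and the variance penalty cancels this excess exactly.

For $\gam=8$, we have $q\equiv2$. Below $x_1$, the solution is then elementary:
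\[
G(x)=2x,\qquad V(x)=x,\qquad\theta_0(x)=2(a-\rho x).
\]
The matching equation reduces to $w(T)=24$, and a root determines $x_1=\Gamma(T)/2$, $\xt=x_1+T$, and $\beta=1-2/p(T)$.

\section{Conclusions}\label{sec:con}

For every drift $a>0$, volatility, discount rate, and risk aversion, we constructed a stationary Markov dividend strategy that satisfies the weak equilibrium condition at all surplus levels, with at most one exception. There is no exception when $\gam\ge\gam^*$ or under the condition of Proposition \ref{prop:type}(a). When an exception occurs, its size is given by \eqref{eq:defect}, and one bit of memory removes it without changing the dividends that are paid.

We have not determined whether the root of $\Phi$ is unique. It would also be interesting to learn which strategies arise as limits of discrete-time equilibria, and whether a single partial reflection still suffices when the drift and volatility depend on the surplus.

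\end{document}
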